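# From Motion Energy to Feature Tracking: A Sharp Transition in Dense, Wide-Field Shot Noise Textures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic textures, Motion energy, Feature tracking, Shot noise, Mutual information, Phase transition

## Abstract

Motion energy is the log-likelihood of a Gaussian movie, and Gaussian movies arise as limits of transparent scenes made of many moving textons. We determine how long such a scene can be watched before this description fails, and what replaces it.

The scene is a planar Poisson shot noise of density $\lambda$. Its textons are localized and move at independent constant velocities whose law has a density. It is observed in white noise of any fixed level, for a time $T$, through a window of side $L$. We let $\lambda\to\infty$ with $\lambda\log\lambda/T\to\kappa\in(0,\infty)$ and $L/T\to\infty$.

To each type of texton we attach a rate $R$, defined from power spectra. Per unit volume, the mutual information between scene and observation converges to the mean of $\min(R,\kappa)$, and the relative entropy from the Gaussian model converges to the mean of $(R-\kappa)_+$. Motion energy is therefore the true log-likelihood, to leading order, exactly when $R\le\kappa$ almost surely. The same rate governs tracking. With $\lambda^{o(1)}$ candidate trajectories per texton and unlimited computation, an observer can locate almost all textons with $R>\kappa$ and almost none with $R<\kappa$. In an explicit example, the whole scene passes from one regime to the other at a single duration.

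## 1 Introduction

### 1.1 Modeling motion by energy or by features

There are two classical accounts of visual motion. In the first, the observer sums squared outputs of spatio-temporal filters (Adelson and Bergen, 1985). In the second, the observer isolates features and follows them (Ullman, 1979). Psychophysics has long suggested that more than one mechanism is at work (Braddick, 1974; Lu and Sperling, 1995). A normative theory should say which computation a given scene calls for.

For Gaussian scenes the answer is known, since the log-likelihood is a motion energy (Weiss et al., 2002). Vacher, Meso, Perrinet and Peyré (2018) derive such a model from moving objects. They superpose randomly warped textons, each with its own velocity, and let the density $\lambda$ tend to infinity. The limit is a Gaussian field called a Motion Cloud (MC).

That limit concerns a fixed finite set of pixels. An observer receives a whole movie, and each texton of a finite-density scene leaves a straight trace in it. Three questions follow. How long does the Gaussian likelihood remain correct? When do individual textons become recoverable? Is there an intermediate regime in which neither description applies?

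### 1.2 Previous Works in Context

**Gaussian limits.** Shot noise limits underlie the texture models of Galerne et al. (2011) and Vacher et al. (2018). General high-dimensional central limit theorems do not reach the durations studied here. For example, the nearly optimal transport bound of Zhai (2018) is informative only when there are more summands than dimensions. Our movies have about $\lambda L^2$ textons and of order $L^2T$ degrees of freedom, so the ratio of summands to dimensions tends to zero.

**Tracking.** Barlow and Tripathy (1997) studied the limits that false correspondences place on motion detection. Recovery thresholds are known for matching point clouds across views (Kunisky and Niles-Weed, 2022; Wang and Hu, 2026), where the points are given. Phase-space methods reconstruct moving spikes under geometric conditions on their configuration (Holler et al., 2021). In our model a diverging number of textons overlap at every point, and each has vanishing contrast.

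**Sparse superposition.** The closest results concern sparse combinations of the columns of a random Gaussian matrix. Recovery succeeds when the entropy of the signal is below the channel capacity (Joseph and Barron, 2012). Reeves, Xu and Zadik (2019) prove an all-or-nothing transition there, for sufficiently sparse signals and large signal-to-noise ratio. These proofs average over the matrix. Our dictionary is the deterministic, strongly correlated family of straight tubes in space-time, so that average is unavailable.

**Multiple access and spatial coupling.** We borrow the polymatroid description of Gaussian multiple-access channels (Tse and Hanly, 1998). Our rate $R$ is a continuum version of the lexicographically optimal base of Fujishige (1980). The order in which we reveal textons is inspired by diagonal layering (Foschini, 1996) and generalized time sharing (Rimoldi, 2001). It is also inspired by spatial coupling, used both to build codes (Rush et al., 2021) and as a proof technique (Giurgiu et al., 2016). In those works the coupling is designed. Here the spread of velocities supplies it.

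### 1.3 Contributions

We answer the three questions for transparent scenes with constant velocities, in the dense, wide-field regime (2), at every noise level.

Theorem 1 gives the limiting mutual information and relative entropy from the MC, per unit volume. It identifies exactly when motion energy is the log-likelihood to leading order. Theorem 2 identifies which textons can be tracked, in the sense of being placed on a short list of trajectories. The two thresholds coincide. At this order, the Gaussian description fails precisely when a positive fraction of the textons becomes trackable.

The main new argument is a lower bound on information. We reveal the textons in an order that sweeps across the image, and show that some such order is asymptotically lossless.

### 1.4 Notations

We write $\|\cdot\|$ for $L^2$ norms and $\hat g(\xi)=\int g(x)e^{-i\langle x,\xi\rangle}dx$. Space-time frequencies are $\omega=(\xi,\tau)$, with $\bar d\xi=d\xi/(2\pi)^2$ and $\bar d\omega=d\xi\,d\tau/(2\pi)^3$. Mutual information is $I(\cdot\,;\cdot)$, and $\mathrm{KL}(A\|B)$ is the relative entropy between the laws of $A$ and $B$. Logarithms are natural. Constants $c$ do not depend on $\lambda,T,L$.

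## 2 Construction of the Scene and of the Rate

### 2.1 From Shot Noise to a Noisy Movie

A *mark* is a pair $m=(g,v)$, where $v\in\mathbb R^2$ is a velocity and $g\in C^1(\mathbb R^2)$ is a real texton with
$$[g]:=\sup_x\,(1+|x|)^3\big(|g(x)|+|\nabla g(x)|\big)<\infty .$$
Let $\mathcal M\subset L^2(\mathbb R^2)\times\mathbb R^2$ be the set of marks. We fix a law $P$ on $\mathcal M$ such that
$$\int\|g\|^2\,dP<\infty\qquad\text{and}\qquad v\text{ has a density }p. \tag{A}$$
Shape and velocity may be dependent. This covers the Gabor textons of Vacher et al. (2018), of any finite width, with log-normal zooms, von Mises orientations and Gaussian speeds.

**Definition 1.** Let $N$ be a Poisson process of points $z=(x,m)\in\mathbb R^2\times\mathcal M$ with intensity $\Lambda=\lambda\,dx\otimes P$. The *scene* is the centered shot noise
$$X=\int g_z\,d(N-\Lambda),\qquad g_z(y,t)=\lambda^{-1/2}g(y-x-vt). \tag{1}$$
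Its *Motion Cloud* $G$ is the centered Gaussian field with the same covariance. Both are restricted to $\Omega=D\times[0,T]$, where $D=[0,L]^2$. The observed movies are
$$Y=X+\sigma W,\qquad Y_G=G+\sigma W,$$
where $W$ is an independent white noise on $\Omega$ and $\sigma>0$.

Unless stated otherwise, $P$ and $\sigma$ are fixed and
$$\lambda\to\infty,\qquad \frac{\lambda\log\lambda}{T}\to\kappa\in(0,\infty),\qquad \frac LT\to\infty. \tag{2}$$
The last condition keeps most textons in view throughout the movie.

The parameter $\kappa$ is an entropy per unit volume. Each unit area contains about $T^2$ resolvable trajectories, of which $\lambda$ are occupied. Describing one texton thus costs $\log(T^2/\lambda)\sim\log\lambda$ nats.

### 2.2 Spectra, Capacity and Rate

Write $P(dm)=p(v)\,dv\,P(dg\mid v)$, and let $\mathcal H^1$ be length measure. For $\xi\ne0$ and measurable $U\subset\mathcal M$, set
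$$S_U(\omega)=\mu_\omega(U)=\frac{2\pi}{|\xi|}\int_{\{v:\,\tau+\langle v,\xi\rangle=0\}}\int 1_U(g,v)\,|\hat g(\xi)|^2\,P(dg\mid v)\,p(v)\,d\mathcal H^1(v).$$
By Fubini's theorem, for $f\ge0$,
$$\iint f(m,\omega)\,\mu_\omega(dm)\,\bar d\omega=\iint f\big(m,\xi,-\langle v,\xi\rangle\big)|\hat g(\xi)|^2\,\bar d\xi\,P(dm). \tag{3}$$
In particular, $S_U$ is the power spectrum of the field $X_U$ formed by the textons with marks in $U$. Define
$$C(U)=\frac12\int\log\Big(1+\frac{S_U}{\sigma^2}\Big)\bar d\omega,\qquad F(\kappa)=\inf_U\big\{C(U)+\kappa P(U^c)\big\}. \tag{4}$$
The expression in braces is the cost of treating $U$ as a Gaussian texture and listing all other textons individually.

**Proposition 1.** *There is a function $R:\mathcal M\to[0,\infty)$, unique up to null sets, such that*
$$\int_VR\,dP\le C(V)\ \text{ for all }V,\qquad\text{with equality for }V=\{R<\kappa\},\ \kappa>0. \tag{5}$$
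*The set $\{R<\kappa\}$ attains the infimum in (4). Moreover $F(\kappa)=\int\min(R,\kappa)\,dP$, $\int R\,dP=C(\mathcal M)$, and*
$$R^\star:=\operatorname{ess\,sup}R=\sup_{P(A)>0}\frac{C(\mathcal M)-C(A^c)}{P(A)}.$$

*Proof.* See Appendix A.2.

By (5), $R\le\|g\|^2/(2\sigma^2)$ almost surely. So $R^\star$ is finite when texton energies are bounded.

## 3 The Transition from Energy to Tracking

### 3.1 Lifetime of the Gaussian Description

**Theorem 1.** *Under (A) and (2),*
$$\frac{I(X;Y)}{|\Omega|}\to\int\min(R,\kappa)\,dP,\qquad \frac{\mathrm{KL}(Y\|Y_G)}{|\Omega|}\to\int(R-\kappa)_+\,dP .$$

*Proof.* See Appendix A.6.

Let $f_\lambda$ and $f_G$ be the densities of $Y$ and $Y_G$ with respect to pure noise. Up to a constant, $\log f_G$ is a weighted sum of squared linear filter outputs. It is the motion energy of the noisy MC.

**Corollary 1.** *Under (A) and (2),*
$$|\Omega|^{-1}\,\mathbb E\,\big|\log f_\lambda(Y)-\log f_G(Y)\big|\to\int(R-\kappa)_+\,dP.$$
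*The limit is zero if and only if $\kappa\ge R^\star$.*

*Proof.* The log-ratio has mean $\mathrm{KL}(Y\|Y_G)$. Its negative part has mean at most $\mathbb E[(f_G/f_\lambda)(Y)]=1$. ∎

When $0<R^\star<\infty$, the critical duration is therefore
$$T^\star=\frac{\lambda\log\lambda}{R^\star}.$$
Much shorter and much longer movies, and optimal denoising, are treated in Appendix B.

### 3.2 Which Textons Can Be Tracked

**Definition 2.** A *tracker* is a finite list $\mathcal L(Y)$ of pairs $(x',v')$, depending measurably on $Y$. It *catches* the texton $(x,g,v)$ within $\delta$ if some entry satisfies $|x-x'|+T|v-v'|\le\delta$.

We count only textons starting in $D$, of which there are $\lambda L^2$ on average. Without data, catching a positive fraction of them takes $\lambda^{1+o(1)}$ entries per texton.

**Theorem 2.** *Assume (A) and (2).*

1. *There are $\delta_\lambda\to0$ and trackers with $\mathbb E|\mathcal L|\le\lambda^{1+o(1)}L^2$ such that the expected number of textons with $R>\kappa$ not caught within $\delta_\lambda$ is $o(\lambda L^2)$.*
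2. *For every fixed $\delta>0$ and all trackers with $\mathbb E|\mathcal L|\le\lambda^{1+o(1)}L^2$, the expected number of textons with $R<\kappa$ caught within $\delta$ is $o(\lambda L^2)$.*

*Proof.* See Appendix A.7.

Thus a texton of type $m$ emerges from the cloud at duration $\lambda\log\lambda/R(m)$.

### 3.3 An All-or-Nothing Scene

Suppose identical particles move in three dimensions at speed $b$ in uniformly random directions, and are seen in orthographic projection with a common drift $v_0$.

**Proposition 2.** *Let $g\neq0$ be fixed and $b>0$, and let $v-v_0$ be the planar projection of a uniform point on the sphere of radius $b$. Then $R$ is constant:*
$$R=\frac{b}{(2\pi)^3}\int_{\mathbb R^2}|\xi|\,\log\Big(1+\frac{\pi|\hat g(\xi)|^2}{b\,\sigma^2|\xi|}\Big)d\xi .$$

*Proof.* By Archimedes' theorem, $\langle v-v_0,\xi\rangle$ is uniform on $[-b|\xi|,b|\xi|]$. Hence $S_{\mathcal M}=\pi|\hat g|^2/(b|\xi|)$ on the cone $|\tau+\langle v_0,\xi\rangle|\le b|\xi|$ and vanishes outside it. The displayed number is then $C(\mathcal M)$.

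For any $V$, write $S_V=\theta S_{\mathcal M}$ with $0\le\theta\le1$. For each $\xi$ with $\hat g(\xi)\ne0$, the average of $\theta$ over $\tau$ in the cone is $P(V)$. Since $\log(1+\theta s)\ge\theta\log(1+s)$, we get $C(V)\ge P(V)C(\mathcal M)$. So the constant $C(\mathcal M)$ satisfies (5). ∎

Fix $\varepsilon\in(0,1)$. At duration $(1-\varepsilon)T^\star$, this movie is Gaussian to leading order and almost no particle can be tracked. At duration $(1+\varepsilon)T^\star$, almost every particle can.

## 4 Sweeping Formulation of the Information

This section states the three steps of the lower bound in Theorem 1. Here and in the proof of that theorem, $P$ may be any finite measure satisfying (A). Let
$$\mathcal M_B=\{m:\ [g]\le B,\ |v|\le B,\ p(v)\le B\}.$$
We call the restriction of $P$ to a subset of some $\mathcal M_B$ *regular*, and take that subset as its mark space. In this section $P$ is regular. Put $\beta=T/\lambda$, so that $\log\lambda=(\kappa+o(1))\beta$.

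Against the background $X_U+\sigma W$, a matched filter gathers about $\beta\rho_U(m)$ nats on a texton of type $m$, where
$$\rho_U(m)=\frac12\int\frac{|\hat g(\xi)|^2\,\bar d\xi}{\sigma^2+S_U(\xi,-\langle v,\xi\rangle)},\qquad \int_V\rho_U\,dP=\frac12\int\frac{S_V\,\bar d\omega}{\sigma^2+S_U}. \tag{6}$$
Using the whole scene as background loses information, because $s/(1+s)<\log(1+s)$ for $s>0$. We therefore subtract textons successively, in increasing order of the key
$$K(z)=x_1/T+\varphi(m),$$
where $\varphi$ is a measurable offset. At time $sT$, a texton of type $m$ is still crossed by the types in
$$U_s(m)=\{m':\ \varphi(m')-sv_1'>\varphi(m)-sv_1\}.$$
Its rate under this order is $r_\varphi(m)=\int_0^1\rho_{U_s(m)}(m)\,ds$.

**Proposition 3 (adding one texton).** *Let $X'$ be a centered shot noise of the $g_z$, with intensity $\Lambda'\le\Lambda$ carried by $D\times\mathcal M_B$.*

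*(a) Let $Y^\circ=X^\circ+\sigma W$, where $X^\circ$ is a random element of $L^2(\Omega)$ and $X^\circ,X',W$ are independent. Let $Y'=Y^\circ+X'$. Then*
$$\int\mathrm{KL}(Y'+g_z\|Y')\,d\Lambda'\le I(X';Y')\le\int\mathrm{KL}(Y^\circ+g_z\|Y^\circ)\,d\Lambda'.$$

*(b) Let $Y^k$ be $\sigma W$ plus the centered contribution to $X'$ of the points with $K>k$. Then*
$$I(X';X'+\sigma W)\ge\int\mathrm{KL}\big(Y^{K(z)}+g_z\,\big\|\,Y^{K(z)}\big)\,d\Lambda'.$$

**Proposition 4 (matched filter).** *Fix $\varphi$, a mark $m$, a point $\tilde x\in(0,1)^2$ and $\eta>0$. Let $z=(L\tilde x,m)$. Let $Y'$ be $\sigma W$ plus an independent centered shot noise of intensity at most $1_{\{K>K(z)\}}\Lambda$. There are sets $E$ with*
$$\mathbb P(Y'+g_z\in E)\to1,\qquad \limsup\beta^{-1}\log\mathbb P(Y'\in E)\le\eta-\min(\kappa,r_\varphi(m)).$$
*If the intensity is only bounded by $\Lambda$, the same holds with $\rho_{\mathcal M}(m)$ in place of $r_\varphi(m)$.*

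**Proposition 5 (a lossless order).** $\ \sup_\varphi\int\min(\kappa,r_\varphi)\,dP\ge F(\kappa)$.

*Proofs.* See Appendices A.3–A.5.

## 5 Conclusions

For dense transparent scenes seen over a wide field, motion energy and feature tracking are two regimes of one inference problem. The Gaussian description remains correct to leading order even when there are fewer textons than degrees of freedom. It fails when textons become trackable, and each type does so at its own explicit duration.

The results have limits. They concern quantities of order $|\Omega|$, so they assert neither closeness in total variation nor efficient estimation of a global speed. The trackers return short lists, and we claim no fast algorithm. Theorem 2 leaves the case $R=\kappa$ undecided. Narrow windows, occlusion and curved trajectories are not covered. Whether human observers show a similar trade-off between density and duration is an experimental question.

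## References

- Adelson, E. H., and Bergen, J. R. (1985). Spatiotemporal energy models for the perception of motion. *J. Opt. Soc. Am. A*, 2.
- Barlow, H., and Tripathy, S. P. (1997). Correspondence noise and signal pooling in the detection of coherent visual motion. *J. Neurosci.*, 17.
- Braddick, O. (1974). A short-range process in apparent motion. *Vision Res.*, 14.
- Foschini, G. J. (1996). Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas. *Bell Labs Tech. J.*, 1.
- Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5.
- Galerne, B., Gousseau, Y., and Morel, J.-M. (2011). Random phase textures: theory and synthesis. *IEEE Trans. Image Process.*, 20.
- Giurgiu, A., Macris, N., and Urbanke, R. (2016). Spatial coupling as a proof technique and three applications. arXiv:1301.5676.
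- Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51.
- Holler, M., Schlüter, A., and Wirth, B. (2021). Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space. arXiv:2112.09743.
- Joseph, A., and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. arXiv:1006.3780.
- Kunisky, D., and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. arXiv:2107.05567.
- Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lu, Z.-L., and Sperling, G. (1995). The functional architecture of human visual motion perception. *Vision Res.*, 35.
- Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
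- Rimoldi, B. (2001). Generalized time sharing: a low-complexity capacity-achieving multiple-access technique. *IEEE Trans. Inf. Theory*, 47.
- Rush, C., Hsieh, K., and Venkataramanan, R. (2021). Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. arXiv:2002.07844.
- Tse, D. N. C., and Hanly, S. V. (1998). Multiaccess fading channels, Part I. *IEEE Trans. Inf. Theory*, 44.
- Ullman, S. (1979). *The Interpretation of Visual Motion*. MIT Press.
- Vacher, J., Meso, A. I., Perrinet, L. U., and Peyré, G. (2018). Bayesian modeling of motion perception using dynamical stochastic textures. *Neural Comput.*, 30. arXiv:1611.01390.
- Wang, R., and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.
- Weiss, Y., Simoncelli, E. P., and Adelson, E. H. (2002). Motion illusions as optimal percepts. *Nat. Neurosci.*, 5.
- Zakai, M. (2005). On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel. *IEEE Trans. Inf. Theory*, 51.
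- Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. arXiv:1602.05565.

## A Proofs of Propositions and Theorems

### A.1 Standard Tools

For a random element $X$ of $L^2(\Omega)$ with finite second moment, write $\mathcal I(X)=I(X;X+\sigma W)$. Put $e(U)=(2\sigma^2)^{-1}\int_U\|g\|^2dP$.

**(G1)** As a function of $s=\sigma^{-2}$, $\mathcal I(X)$ is concave, with derivative $\frac12\mathbb E\|X-\mathbb E[X\mid X+\sigma W]\|^2$ (Guo et al., 2005; Zakai, 2005). In particular $\mathcal I(X)\le\mathbb E\|X\|^2/(2\sigma^2)$. Also, by data processing, shifting $X+\sigma W$ by a fixed $h$ costs at most $\|h\|^2/(2\sigma^2)$ in relative entropy.

**(G2)** For independent $X,X'$, the chain rule and data processing give
$$\mathcal I(X+X')-\mathcal I(X)=I(X';X+X'+\sigma W)\in[0,\mathcal I(X')].$$

**(G3)** If $G$ is Gaussian with the mean and covariance of $X$, then $\mathrm{KL}(X+\sigma W\|G+\sigma W)=\mathcal I(G)-\mathcal I(X)$. In finite dimension both sides are the same difference of entropies. The general case follows by increasing finite-dimensional projections.

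**(G4)** If $G_U$ is stationary Gaussian with spectrum $S_U$, then $\mathcal I(G_U)/|\Omega|\to C(U)$ as $L,T\to\infty$. Indeed, the estimation error per unit volume is at least $\int S_U/(1+sS_U)\,\bar d\omega$, the error of the Wiener filter observing all of $\mathbb R^3$. Compactly supported filters approach this value and can be applied away from $\partial\Omega$. Integrating (G1) in $s$ gives the claim.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1),
$$\mathbb E\sum_{z\in N}f(z,N)=\int\mathbb Ef(z,N+\delta_z)\,d\Lambda,$$
and the Donsker–Varadhan inequality,
$$\mathrm{KL}(A\|B)\ge\mathbb Ef(A)-\log\mathbb Ee^{f(B)}\ge\mathbb Ef(A)-\mathbb E\big[e^{f(B)}-1\big]. \tag{7}$$

Finally, for a regular measure, the textons starting outside $D$ contribute expected energy
$$\int dP\int_0^Tdt\int g(y)^2\,\big|D\setminus(D+y+vt)\big|\,dy\le cLT^2=o(|\Omega|). \tag{8}$$
By (G1) and (G2), deleting them changes $\mathcal I$ by $o(|\Omega|)$.

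### A.2 Proof of Proposition 1

Since $S_U$ is additive in $U$ and the logarithm is concave, $C$ is increasing and submodular:
$$C(U\cup V)+C(U\cap V)\le C(U)+C(V).$$
Also $|C(U)-C(V)|\le e(U\triangle V)$.

*Minimizers exist.* Let $d(U)=C(U)+\kappa P(U^c)-F(\kappa)\ge0$. Submodularity gives $d(U\cap V)\le d(U)+d(V)$. If $d(U_n)\le2^{-n}$, then $d(\bigcap_{k\ge n}U_k)\le2^{1-n}$. Hence $\liminf U_n$ is a minimizer.

*Minimizers are nested.* Let $U$ minimize at $\kappa$ and $V$ at $\kappa'>\kappa$. Comparing them with $U\cap V$ and $U\cup V$ gives
$$\kappa'P(U\setminus V)\le C(U\cup V)-C(V)\le C(U)-C(U\cap V)\le\kappa P(U\setminus V).$$
So $P(U\setminus V)=0$.

*Construction.* Choose a minimizer $U_q$ for each rational $q>0$, and set $R(m)=\inf\{q:m\in U_q\}$. This is finite almost everywhere, because $qP(U_q^c)\le C(\mathcal M)$. By continuity, $\{R<\kappa\}=\bigcup_{q<\kappa}U_q$ minimizes at $\kappa$.

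Thus the concave function $F$ has supergradient $P(R\ge\kappa)$ at $\kappa$, and $F(0+)=0$. Integration gives $F(\kappa)=\int\min(R,\kappa)\,dP$, which is the equality in (5). Letting $\kappa\to\infty$ in that equality gives $\int R\,dP=C(\mathcal M)$.

*The inequality in (5).* Fix $h>0$ and let $V_j=\{R<jh\}$. Submodularity and the minimality of $V_j$ give
$$C(V\cap V_{j+1})-C(V\cap V_j)\ge C\big(V_j\cup(V\cap V_{j+1})\big)-C(V_j)\ge jh\,P\big(V\cap(V_{j+1}\setminus V_j)\big).$$
Sum over $j\ge1$ and let $h\to0$.

If another function satisfies (5), its sublevel sets are minimizers, so nesting gives uniqueness. Finally, $R\le\kappa$ almost everywhere if and only if $F(\kappa)=C(\mathcal M)$. This holds if and only if $C(\mathcal M)-C(A^c)\le\kappa P(A)$ for all $A$. ∎

### A.3 Proof of Proposition 3

*Part (b).* Let $N'$ be the finite Poisson process defining $X'$. Let $X^{<k}$ be the centered contribution of its points with $K<k$. For bounded measurable $f$, set
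$$\Psi(N',y)=\sum_{z\in N'}f\big(z,y-X^{<K(z)}\big)-\int\Big(e^{f(z,\,y-X^{<K(z)})}-1\Big)d\Lambda'.$$
Regard $K$ as time. Its law under $\Lambda'$ has no atoms, and for fixed $y$ the integrand is predictable. So $e^{\Psi}$ is the final value of an exponential martingale, and $\mathbb Ee^{\Psi(N',y)}=1$.

Apply (7) to the joint law of $(N',X'+\sigma W)$ and the product of its marginals. The Mecke formula then yields
$$\mathcal I(X')\ge\int\Big(\mathbb Ef\big(z,Y^{K(z)}+g_z\big)-\mathbb E\big[e^{f(z,Y^{K(z)})}-1\big]\Big)d\Lambda'.$$
Let $\ell_z$ be the likelihood ratio of $Y^{K(z)}+g_z$ to $Y^{K(z)}$. It is positive and jointly measurable by the Cameron–Martin formula. Take $f$ to be $\log\ell_z$ clipped to $[-n,n]$. Then $\ell_zf-e^f+1$ is nonnegative and increases to $\ell_z\log\ell_z-\ell_z+1$. Monotone convergence proves (b).

*Part (a), left inequality.* Repeat the argument for $(N',Y')$, with $f(z,y)$ in place of $f(z,y-X^{<K(z)})$.

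*Part (a), right inequality.* Up to a deterministic shift, $X'=X_1+\dots+X_n$, where the $X_i$ are independent uncentered shot noises of intensity $\Lambda'/n$. The chain rule and data processing give
$$I(X';Y')\le n\,I(X_1;Y^\circ+X_1)\le n\,\mathbb E\Big[\mathrm{KL}(Y^\circ+h\|Y^\circ)\big|_{h=X_1}\Big].$$
Configurations with one point contribute at most the claimed integral. By (G1), those with two or more points contribute $O(1/n)$. Let $n\to\infty$ with $\lambda,T,L$ fixed. ∎

### A.4 Proof of Proposition 4

Let $(s,y)\mapsto w_s(y)$ be real, smooth and compactly supported in $[0,1]\times\mathbb R^2$. With $x=L\tilde x$, define the filter
$$w^z(y,t)=\lambda^{-1/2}w_{t/T}(y-x-vt).$$
Since $L/T\to\infty$, it is eventually supported in $\Omega$. Its response to the texton is $\langle w^z,g_z\rangle=\beta a$, where $a=\int_0^1\langle w_s,g\rangle\,ds$.

For another texton $z'=(x+u,g',v+\Delta)$, the response is
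$$\chi(z')=\frac1\lambda\int_0^Th_{t/T}(u+t\Delta)\,dt,\qquad h_s(y)=\int w_s(y')\,g'(y'-y)\,dy'. \tag{9}$$
Regularity gives $|h_s(y)|\le c(1+|y|)^{-3}$, uniformly in $g'$. Let $\Theta=\langle w^z,Y'\rangle$.

*Step 1: variance.* We have
$$\operatorname{Var}\Theta\le\sigma^2\|w^z\|^2+\int_{K>K(z)}\chi^2\,d\Lambda.$$
Expand $\chi^2$ as a double integral over $t,t'$. Substitute $t=sT$, $t'=t+\theta$ and $y=u+t\Delta$. The last term becomes
$$\beta\int P(dm')\int_0^1ds\iint 1_{\{0\le s+\theta/T\le1\}}\,1_{\{\varphi(m')-sv_1'+y_1/T>\varphi(m)-sv_1\}}\,h_s(y)\,h_{s+\theta/T}(y+\theta\Delta)\,dy\,d\theta .$$
The integrand is dominated by $c(1+|y|)^{-3}(1+|y+\theta\Delta|)^{-3}$. The $(y,\theta)$-integral of this bound is at most $c/|\Delta|$, which is $P$-integrable. If $v_1'\ne v_1$, at most one $s$ produces a tie in the limiting inequality. So the second indicator converges almost everywhere to $1_{U_s(m)}(m')$.

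Plancherel's theorem on the line orthogonal to $\Delta$ gives
$$\iint h_s(y)h_s(y+\theta\Delta)\,dy\,d\theta=\frac1{2\pi|\Delta|}\int_{\xi\perp\Delta}|\hat w_s|^2|\hat g'|^2\,d\mathcal H^1(\xi).$$
In polar coordinates, the measures $|\Delta|^{-1}d\mathcal H^1(\xi)\,d\Delta$ and $|\xi|^{-1}d\mathcal H^1(\Delta)\,d\xi$ on $\{\xi\perp\Delta\}$ coincide. Dominated convergence and the definition of $S_U$ therefore give
$$\limsup\frac{\operatorname{Var}\Theta}\beta\le b:=\int_0^1\!\!\int|\hat w_s|^2\,\Sigma_s\,\bar d\xi\,ds,\qquad \Sigma_s(\xi)=\sigma^2+S_{U_s(m)}\big(\xi,-\langle v,\xi\rangle\big). \tag{10}$$

*Step 2: choice of filter.* Completing the square,
$$a-\frac b2=r_\varphi(m)-\frac12\int_0^1\!\!\int\big|\hat w_s-\hat g/\Sigma_s\big|^2\,\Sigma_s\,\bar d\xi\,ds.$$
The function $\Sigma_s$ is even, and regularity gives $\sigma^2\le\Sigma_s\le\sigma^2+c/|\xi|$. So $\hat g/\Sigma_s$ is a Hermitian element of $L^2\big((1+|\xi|^{-1})\,ds\,d\xi\big)$. Fourier transforms of our test functions are dense among such elements. We fix $w$ with $a-b/2\ge r_\varphi(m)-\eta/2$.

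*Step 3: tail.* Fix $\alpha\in(0,1/6)$. Call $z'$ *close* if $|\Delta|\le\lambda^{-1+\alpha}$ and $|u|\le\lambda^{2\alpha}$. The expected number of close textons is at most $c\lambda^{-1+6\alpha}$. Since $|\chi|\le c\beta$, their centering term in $\Theta$ is $o(1)$.

Every other texton has $|\chi|\le c\lambda^{-\alpha}$, by (9):

- If $|\Delta|>\lambda^{-1+\alpha}$, then $|\chi|\le c/(\lambda|\Delta|)$.
- Otherwise $|u|>\lambda^{2\alpha}$ and eventually $T|\Delta|\le|u|/2$, so $|\chi|\le c\beta\lambda^{-6\alpha}$.

Let $\Theta_0$ be the part of $\Theta$ due to the white noise and these other textons. For them, $e^\chi-1-\chi=(1+o(1))\chi^2/2$ uniformly. The exponential formula for Poisson integrals and (10) give
$$\log\mathbb Ee^{\Theta_0}\le\beta\,(b/2+o(1)).$$

Take $E=\{y:\langle w^z,y\rangle\ge\beta(a-\alpha)\}$. By Chebyshev's inequality, $\mathbb P(Y'+g_z\in E)=\mathbb P(\Theta\ge-\alpha\beta)\to1$. By a union bound and Markov's inequality,
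$$\mathbb P(Y'\in E)\le c\lambda^{-1+6\alpha}+e^{-\beta(a-b/2-\alpha-o(1))}.$$
A small $\alpha$ gives the claim. Without the ordering constraint, the second indicator in Step 1 is absent and $U_s(m)$ is replaced by $\mathcal M$. ∎

### A.5 Proof of Proposition 5

Fix a small $\varepsilon>0$. We first construct a bounded $\varphi$ with
$$r_\varphi=-\varepsilon\varphi. \tag{11}$$
For $y\in\mathbb R$, define
$$r(m,y,\varphi)=\int_0^1\rho_{\{m':\,\varphi(m')-sv_1'>y-sv_1\}}(m)\,ds.$$
This is nonnegative, uniformly bounded, nondecreasing in $y$ and nonincreasing in $\varphi$.

It is also continuous under $y_n\to y$ and pointwise convergence $\varphi_n\to\varphi$. Indeed, when $\xi_2\ne0$, the measure $\mu_{(\xi,-\langle v,\xi\rangle)}$ gives no mass to $\{v_1'=v_1\}$. By Fubini's theorem, for almost every $s$ it gives no mass to the ties $\varphi(m')-sv_1'=y-sv_1$. Dominated convergence then applies.

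Let $(\mathcal T\varphi)(m)$ be the unique root $y$ of $\varepsilon y+r(m,y,\varphi)=0$. The map $\mathcal T$ preserves order and measurability, and its values lie in $[-c/\varepsilon,0]$. Hence $\mathcal T^n0$ decreases to a bounded function $\varphi$. By continuity, $\varphi$ satisfies (11).

Next, for any finite measure $\mu$ and measurable $\psi$,
$$\int_{\psi>k}\frac{\mu(dm)}{\sigma^2+\mu(\psi>\psi(m))}\ge\int_0^{\mu(\psi>k)}\frac{dt}{\sigma^2+t}=\log\Big(1+\frac{\mu(\psi>k)}{\sigma^2}\Big).$$
This holds because the decreasing rearrangement $\psi^*$ satisfies $\mu(\psi>\psi^*(t))\le t$. Apply it to $\mu_\omega$ and $\psi_s=\varphi-sv_1$, and integrate using (3):
$$\int_{\psi_s>k}\rho_{U_s(m)}(m)\,P(dm)\ge C(\{\psi_s>k\}). \tag{12}$$

Write $r=r_\varphi$. Since $|v_1|\le B$, equation (11) gives, for all $a>0$ and $s\in[0,1]$,
$$\{r<a-2B\varepsilon\}\subset\{\psi_s>B-a/\varepsilon\}\subset\{r<a\}.$$
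Integrating (12) over $s$ therefore yields $\int_{r<a}r\,dP\ge C(\{r<a-2B\varepsilon\})$. For $0<a\le\kappa$, it follows that
$$\int\min(\kappa,r)\,dP\ge aP(r\ge a)+C(\{r<a-2B\varepsilon\})\ge F(a)-\kappa P(a-2B\varepsilon\le r<a).$$
Averaging over $a\in[\kappa-\sqrt\varepsilon,\kappa]$ gives the lower bound $F(\kappa-\sqrt\varepsilon)-2B\kappa\sqrt\varepsilon\,P(\mathcal M)$. Let $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 1

By (G1) and (G2), restricting $P$ to $\mathcal M_B$ changes $\mathcal I(X)/|\Omega|$ by at most $e(\mathcal M_B^c)$. The same bound holds for $F(\kappa)$, by adjoining $\mathcal M_B^c$ to $U$ in (4). Since $e(\mathcal M_B^c)\to0$, we may assume $P$ is regular.

*Lower bound.* Delete the textons starting outside $D$, which can only decrease $\mathcal I$. Fix $\varphi$, and let $k(z)$ be the integrand in Proposition 3(b). Then
$$\frac{\mathcal I(X)}{|\Omega|}\ge\int_{(0,1)^2}\!\int\frac{k(L\tilde x,m)}\beta\,P(dm)\,d\tilde x.$$
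For any set $E$, data processing gives
$$\mathrm{KL}(A\|B)\ge\mathbb P(A\in E)\log\frac1{\mathbb P(B\in E)}-\log2.$$
So Proposition 4 gives $\liminf k/\beta\ge\min(\kappa,r_\varphi(m))$ for each $(\tilde x,m)$. Fatou's lemma and Proposition 5 give $\liminf\mathcal I(X)/|\Omega|\ge F(\kappa)$.

*Upper bound.* Fix $U$ and put $A=U^c$. By (G2)–(G4),
$$\mathcal I(X)\le(C(U)+o(1))|\Omega|+\mathcal I(X_A).$$
Assume $P(A)>0$. By (8), we may keep in $X_A$ only the points of $D\times A$. Their mean number is $n=\lambda L^2P(A)$.

The textons with $[g]\le B$ form a precompact subset of $L^2$. We can thus partition $D\times A$ into $J\le c_\delta L^2T^2$ cells $Z_j$, within each of which
$$|x-x'|+T|v-v'|+\|g-g'\|\le\delta,\qquad\text{hence}\qquad\|g_z-g_{z'}\|^2\le c\delta^2\beta. \tag{13}$$
Let $N_j=N(Z_j)$ and $n_j=\Lambda(Z_j)$. A nonnegative integer variable of mean $t$ has entropy at most $t+t\log(1+1/t)$. By concavity,
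$$H\big((N_j)_j\big)\le n+n\log(1+J/n)\le(1+o(1))\,n\log\lambda=(\kappa P(A)+o(1))|\Omega|.$$

Replacing each $g_z$ in (1) by a representative of its cell gives a function of the counts. By (13), its mean-square distance to $X_A$ is at most $c\delta^2\beta n$. Applying (G1) conditionally on the counts,
$$\mathcal I(X_A)\le H\big((N_j)_j\big)+c\delta^2|\Omega|.$$
Let $\lambda\to\infty$, then $\delta\to0$, and minimize over $U$. This proves the first limit. The second follows from (G3), (G4) and $C(\mathcal M)=\int R\,dP$. ∎

### A.7 Proof of Theorem 2

**Part 1.** Fix $B$ and $\varepsilon,\eta\in(0,1)$. Let $A=\mathcal M_B\cap\{R\ge(1+\varepsilon)\kappa\}$, assumed not null, and let $n=\lambda L^2P(A)$. By (5), every $V$ satisfies
$$C(V)+\kappa P(V^c)\ge F(\kappa)+\int_V(R-\kappa)_+\,dP\ge F(\kappa)+\varepsilon\kappa P(A\cap V).$$
Replacing $P$ by $(1+\varepsilon1_A)P$ does not decrease $C(V)$, and adds $\varepsilon\kappa P(A\setminus V)$ to $\kappa P(V^c)$. So it raises $F(\kappa)$ by at least $\varepsilon\kappa P(A)$.

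Apply Theorem 1 to both measures. With (8), (G2) and the right inequality of Proposition 3(a), this gives
$$\int_{D\times A}\mathrm{KL}(Y+g_z\|Y)\,d\Lambda\ge(1-o(1))\,n\log\lambda. \tag{14}$$

Use the cells (13), discarding null ones. Let $\delta\to0$ slowly enough that $J/n\le\lambda^{1+o(1)}$. Note that $n_j\le c\lambda/T^2\le1$ eventually. Put $\pi_j=\mathbb E[N_j\mid Y]$.

Let $Q_j$ be the $\Lambda$-average over $Z_j$ of the laws of $Y+g_z$. By the Mecke formula, $Q_j$ has density $\pi_j/n_j$ with respect to the law of $Y$. Consequently
$$\int_{Z_j}\mathrm{KL}(Y+g_z\|Y)\,d\Lambda=\mathbb E\Big[\pi_j\log\frac{\pi_j}{n_j}\Big]+\int_{Z_j}\mathrm{KL}(Y+g_z\|Q_j)\,d\Lambda.$$
By convexity, (G1) and (13), the last term is at most $c\delta^2\beta n_j$. Also $\sum_jn_j\log(1/n_j)\le n\log(J/n)$. Summing over $j$ and comparing with (14), we obtain
$$\sum_j\mathbb E\big[\pi_j\log(1/\pi_j)\big]\le o(n\log\lambda).$$

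The negative contributions to this sum are small, since Jensen's inequality gives
$$\mathbb E(\pi_j\log\pi_j)_+\le\mathbb E[N_j(N_j-1)]=n_j^2\le n_j.$$
It follows that $\sum_j\mathbb E\big[\pi_j1_{\{\pi_j<\lambda^{-\eta}\}}\big]=o(n)$.

List one trajectory from each cell with $\pi_j\ge\lambda^{-\eta}$. The expected length of the list is at most $n\lambda^\eta$, and on average it misses $o(n)$ textons of $D\times A$. A diagonal choice of $B\to\infty$ and $\varepsilon,\eta\to0$ proves Part 1.

**Part 2.** The idea is that matched filters already account for all the information about these textons, so a successful tracker would supply too much.

Fix $0<\kappa'<\kappa$ and $\varepsilon>0$ with $(1-\varepsilon)\kappa\ge\kappa'$. Let $U=\{R<\kappa'\}$ and $A=U\cap\mathcal M_B$. For $V\subset U$, equation (6), concavity and (5) give
$$\int_V\rho_U\,dP\le C(U)-C(U\setminus V)\le\int_VR\,dP\le\kappa'P(V). \tag{15}$$
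In particular, $\rho_U\le\kappa'$ almost everywhere on $U$.

Put $Y_A=X_A+\sigma W$ and $k(z)=\mathrm{KL}(Y_A+g_z\|Y_A)$. For a function $f$ of $z$, write
$$\overline f=\int_{(0,1)^2}\int_Af(L\tilde x,m)\,P(dm)\,d\tilde x.$$

*Upper bound on $\overline k$.* Multiplying all spectra by $1-\varepsilon$ does not increase $C(U)-C(U\setminus V)$. By (15), the infimum (4) for the measure $(1-\varepsilon)1_UP$ is therefore attained at $U$. By Theorem 1, the limiting information for this measure is
$$\frac12\int\log\Big(1+\frac{(1-\varepsilon)S_U}{\sigma^2}\Big)\bar d\omega\ge C(U)-\frac\varepsilon{1-\varepsilon}\int_U\rho_U\,dP.$$
Restricting that measure to $A$ loses at most $e(U\setminus A)$. On the other hand, $\mathcal I(X_A)\le(C(U)+o(1))|\Omega|$.

Apply (G2) and the left inequality of Proposition 3(a) to $Y_A$, with $X'$ obtained by selecting each texton of $D\times A$ independently with probability $\varepsilon$. This gives
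$$\limsup\frac{\overline k}\beta\le\frac1{1-\varepsilon}\int_U\rho_U\,dP+\frac{e(U\setminus A)}\varepsilon. \tag{16}$$

*Lower bound on $\overline k$.* Let $q_0(z)$ and $q_1(z)$ be the probabilities that $\mathcal L(Y)$ and $\mathcal L(Y+g_z)$ catch $z$. By the Mecke formula, the expected number of caught textons in $D\times A$ is $\lambda L^2\,\overline{q_1}$. Since $p\le B$ on $A$,
$$\overline{q_0}\le\frac{c\,\delta^4\,\mathbb E|\mathcal L|}{L^2T^2}\le\lambda^{-1+o(1)}. \tag{17}$$

Adjoining the independent field $X_{A^c}$ to the observation leaves $k(z)$ unchanged. Let $H_z$ be the event that the tracker, run on the sum of the two components, catches $z$.

Fix $\eta\in(0,\kappa)$. Let $E$ be the set given by the last sentence of Proposition 4, for the measure $1_AP$ and tolerance $\eta/2$. Apply (7) with
$$f=\beta\max\big\{(\rho_U(m)-\eta)_+1_E,\ (\kappa-\eta)1_{H_z}\big\}.$$
Since $\rho_U\le\min(\kappa',\rho_A)$, the mean of $e^f-1$ without the added texton is at most $o(1)+e^{\beta(\kappa-\eta)}q_0$. Also
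$$f/\beta\ge(\rho_U-\eta)1_E+(\kappa-\kappa')1_{E\cap H_z}.$$
Hence, for almost every $(\tilde x,m)$,
$$\liminf\Big[\frac k\beta+e^{\beta(\kappa-\eta)}q_0-(\kappa-\kappa')q_1\Big]\ge\rho_U(m)-\eta.$$

The bracket is at least $-\kappa$, so Fatou's lemma applies. By (17), $e^{\beta(\kappa-\eta)}\overline{q_0}\to0$. Combining this with (16) and $\int_{U\setminus A}\rho_U\,dP\le e(U\setminus A)$ gives
$$(\kappa-\kappa')\limsup\overline{q_1}\le\eta+\frac{\varepsilon\kappa'}{1-\varepsilon}+\Big(1+\frac1\varepsilon\Big)e(U\setminus A).$$
The textons with marks in $U\setminus A$ number $\lambda L^2P(U\setminus A)$ on average. Let $\eta\to0$, $B\to\infty$, $\varepsilon\to0$ and $\kappa'\uparrow\kappa$, in that order. ∎

## B Complementary Results

The first result shows that the optimal denoising error is the Wiener error of the untrackable textons alone.

**Proposition 6.** *Assume (A) and (2). For all but countably many $\sigma$, with $U=\{R<\kappa\}$ computed at that noise level,*
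$$\frac{\mathbb E\|X-\mathbb E[X\mid Y]\|^2}{|\Omega|}\to\int\frac{\sigma^2S_U}{\sigma^2+S_U}\,\bar d\omega.$$

*Proof.* By (G1) and Theorem 1, the functions $\mathcal I(X)/|\Omega|$ of $s=\sigma^{-2}$ are concave and converge to $F$. Their derivatives converge wherever $F$ is differentiable in $s$, which excludes at most countably many points. At such a point, keep the minimizer $U$ fixed. The function $s\mapsto C(U)+\kappa P(U^c)$ lies above $F$ and touches it there, so the two derivatives agree. ∎

The second result covers durations outside the critical scale.

**Proposition 7.** *Assume (A), and let $\lambda,T,L/T\to\infty$. If $T=o(\lambda\log\lambda)$, then $\mathrm{KL}(Y\|Y_G)/|\Omega|\to0$. If $\lambda\log\lambda=o(T)$, then $\mathrm{KL}(Y\|Y_G)/|\Omega|\to C(\mathcal M)$.*

*Proof.* In the first case, fix $\kappa$. Choose integers $k$ such that $\lambda'=\lambda/k$ satisfies $\lambda'\log\lambda'/T\to\kappa$. In law, $Y$ is $k^{-1/2}$ times a sum of $k$ independent movies of density $\lambda'$. By the entropy power inequality, applied to finite-dimensional projections, its relative entropy from $Y_G$ is at most that of one such movie. Theorem 1 bounds the upper limit by $\int(R-\kappa)_+\,dP$, which tends to zero as $\kappa\to\infty$.

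In the second case, apply the upper-bound argument of Appendix A.6 with $U=\emptyset$. Now $n+n\log(1+J/n)=o(|\Omega|)$, so $\mathcal I(X)=o(|\Omega|)$. The claim follows from (G3) and (G4). ∎
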